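\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Nesterov's inertia for three-operator monotone inclusions: a safeguard and its sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
The inertial parameters $\alpha_k=(k-1)/(k+b)$ accelerate forward-backward splitting for convex minimization, but they can cause divergence on monotone inclusions. We determine when an on-line safeguard can prevent this without altering the method on convex problems. In an infinite-dimensional Hilbert space, this is possible if and only if $b>4$. For $b>4$ we give an explicit test that uses only norms of differences of iterates. With this test, inertial three-operator splitting converges weakly on every solvable inclusion $0\in Ax+Bx+Cx$, where $A,B$ are maximally monotone and $C$ is cocoercive. The test never fails on convex problems with at most one nonsmooth term and a suitable step size, and there the objective error is $o(1/k^2)$. For $b\le4$, and for the parameters of FISTA, every deterministic safeguard that leaves convex problems untouched produces unbounded iterates on some solvable cocoercive equation. As an application, we obtain an accelerated rate for constrained image inpainting when the constraint is inactive at the limit.

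\section{Introduction}

Let $H$ be a real Hilbert space, let $A,B:H\to2^H$ be maximally monotone, and let $C:H\to H$ be $\beta$-cocoercive. Many models in imaging and learning lead to the problem
\begin{equation}\label{inc}
\textrm{find } x\in H \textrm{ such that } 0\in Ax+Bx+Cx .
\end{equation}
Davis and Yin \cite{DY} solved it by iterating the operator
\begin{equation}\label{T}
T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}).
\end{equation}
Cui, Tang and Yang \cite{CTY}, and also Cevher, V\~u and Yurtsever \cite{CVY}, added an inertial term:
\begin{equation}\label{itos}
\left\{
\begin{aligned}
y^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
x_B^k&=J_{\gamma B}y^k,\qquad x_A^k=J_{\gamma A}(2x_B^k-y^k-\gamma Cx_B^k),\\
z^{k+1}&=y^k+\lambda(x_A^k-x_B^k).
\end{aligned}\right.
\end{equation}
For $B=0$ and $\lambda=1$ this is the inertial forward-backward algorithm of Lorenz and Pock \cite{LP}.

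The choice of $\alpha_k$ has been studied in two settings. For composite convex minimization one lets $\alpha_k\to1$. FISTA \cite{BT} then has the rate $O(1/k^2)$. Chambolle and Dossal \cite{CD} proved weak convergence of the iterates for
\begin{equation}\label{CD}
\bar\alpha_k=\frac{\max\{k-1,0\}}{k+b},\qquad b>2,
\end{equation}
and Attouch and Peypouquet \cite{AP16} improved the rate to $o(1/k^2)$. In the differential equation of \cite{SBC}, these parameters correspond to the damping $(b+1)/t$.

For monotone inclusions, such parameters are unstable already for rotations \cite{AP19,PL}. Convergence theorems therefore keep $\alpha_k$ below a bound tied to $\lambda$ \cite{AA,MFP}, or they assume $\sup\alpha_k<1$ and $\sum\alpha_k\|z^k-z^{k-1}\|^2<\infty$ \cite{AA,Mainge}. In \cite{CTY} the latter condition is enforced on-line by
\[
\alpha_k=\min\Big\{\frac1{k^2\|z^k-z^{k-1}\|^2},\ \bar\alpha\Big\},\qquad\bar\alpha<1 .
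\]
The same paper asks whether the results for $\alpha_k\to1$ extend to monotone inclusions. It also proposes the study of rates for \eqref{itos} in convex minimization.

Several partial answers are known, and each changes the method on convex problems. One may let $\alpha_k\to1$ while the relaxation vanishes or the resolvent index grows \cite{AC,AP19}. One may add a correction term and obtain residuals of order $1/k$ \cite{Kim,BNZ}. Safeguards based on residual decrease \cite{GOSB} or on a norm condition \cite{SBG} ensure convergence, but they are not designed to accept all of Nesterov's steps. The recent accelerated methods in \cite{LRY,SCR} require the gradient part of the problem to be given separately. In practice one may not know whether a given averaged operator, such as one built from a denoiser, comes from a convex function.

The purpose of this paper is to decide whether one rule can do both jobs: produce exactly \eqref{CD} on every composite convex problem, and give convergence on every inclusion \eqref{inc}. We prove that such a rule exists if and only if $b>4$ (Theorem \ref{iff}). The critical damping for this question is thus $5/t$, in contrast with the familiar $3/t$.

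The threshold comes from two estimates. A computable quantity $S_n$ bounds the harm that inertia can do on any monotone inclusion:
\[
\|z^{n+1}-z^*\|^2\le\|z^0-z^*\|^2+S_n\qquad(z^*\in\Fix T).
\]
On convex problems we prove the a posteriori inequality
\[
S_n\le\frac{2}{b-2}\|z^n-z^0\|^2 ,
\]
which involves neither a solution nor function values and can be checked during the run. As long as it holds, the two estimates bound the iterates, provided that $2/(b-2)<1$. For $b\le4$ we construct an unbounded trajectory of a solvable cocoercive equation that cannot be distinguished, at any finite time, from a trajectory of a convex problem.

The idea of running an accelerated method until a consequence of convexity fails is due to Carmon et al.\ \cite{CDHS}, in nonconvex optimization. The observed displacement replaces an unknown distance in \cite{IHC}. Our estimates refine the energy arguments of \cite{AA,AC,CD}. To our knowledge, the a posteriori inequality, the resulting safeguard and the threshold are new.

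Section 2 collects the facts that we use. Section 3 presents the algorithm, its convergence, and its rates in convex minimization. Section 4 proves that the threshold is sharp. Section 5 treats image inpainting, and Section 6 concludes.

\section{Preliminaries}

We write $J_{\gamma A}=(I+\gamma A)^{-1}$ and $\prox_{\gamma f}=J_{\gamma\partial f}$. The class of proper lower semicontinuous convex functions on $H$ is $\Gamma_0(H)$. Standard facts, including Opial's lemma and the demiclosedness principle, can be found in \cite{BC}.

\begin{definition}
An operator $C$ is $\beta$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. A convex function is $L$-smooth on a set if it is differentiable there with an $L$-Lipschitz gradient.
\end{definition}

\begin{definition}
An on-line rule for \eqref{itos} chooses $\alpha_k$ as a deterministic function of $k$, $z^0$, and the vectors $x_B^l$, $Cx_B^l$, $x_A^l$ with $l<k$. We always take $z^{-1}=z^0$.
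\end{definition}

\begin{lemma}[\cite{DY}]\label{avg}
Let $\gamma\in(0,2\beta)$. Then $T$ is $\frac{2\beta}{4\beta-\gamma}$-averaged and $\zer(A+B+C)=J_{\gamma B}(\Fix T)$. Consequently, if $0<\lambda<2-\frac{\gamma}{2\beta}$ and $\nu=\lambda(2-\frac{\gamma}{2\beta}-\lambda)$, then
\[
\|y+\lambda(Ty-y)-z^*\|^2\le\|y-z^*\|^2-\nu\|y-Ty\|^2\qquad(y\in H,\ z^*\in\Fix T).
\]
\end{lemma}

\begin{lemma}[Kirszbraun--Valentine, see \cite{BC}]\label{KV}
A nonexpansive map from a subset of $H$ to $H$ has a nonexpansive extension to $H$.
\end{lemma}

\begin{lemma}\label{smooth}
Let $f\in\Gamma_0(H)$ be $a$-smooth on an open ball. For $p,q$ in the concentric ball of one third the radius,
\[
\frac1{2a}\|\nabla f(p)-\nabla f(q)\|^2\le f(p)-f(q)-\langle\nabla f(q),p-q\rangle\le\frac a2\|p-q\|^2 .
\]
If $a=0$, the left-hand side is read as $0$.
\end{lemma}

\begin{proof}
The upper bound is the descent lemma. For the lower bound, apply the descent lemma to $f-\langle\nabla f(q),\cdot\rangle$ between $p$ and $p-(\nabla f(p)-\nabla f(q))/a$. The latter point lies in the larger ball, and $q$ minimizes this function.
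\end{proof}

Throughout, we put $d_k=\|z^k-z^{k-1}\|^2$. For any $x\in H$, the numbers $\varphi_k=\|z^k-x\|^2$ satisfy
\begin{equation}\label{id}
\|y^k-x\|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)d_k .
\end{equation}

\section{A safeguarded inertial three-operator splitting algorithm}

The algorithm follows \eqref{CD} and monitors one inequality. When the inequality fails, which we call an \emph{alarm}, it starts afresh with more damping. The user may also restart the momentum at any time.

\begin{algorithm}[htb]
\caption{Safeguarded inertial three-operator splitting}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^0=z^{-1}\in H$, parameters $\gamma,\lambda$, and a sequence $b_0,b_1,\dots$\\
Set $i=j=0$, $p=z^0$, $S=0$, $\delta_0=0$. For $k=0,1,2,\dots$, do
\STATE Optional restart: if desired, set $j=0$.
\STATE $\alpha_k=\max\{j-1,0\}/(j+b_i)$ and $\delta_{k+1}=\alpha_k\delta_k+\alpha_k(1+\alpha_k)d_k$.
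\STATE Alarm: if $S+\delta_{k+1}>\frac{2}{b_i-2}\|z^k-p\|^2$, set $i\leftarrow i+1$, $p\leftarrow z^k$, and reset $j$, $S$, $\alpha_k$, $\delta_{k+1}$ to $0$.
\STATE $S\leftarrow S+\delta_{k+1}$ and $j\leftarrow j+1$.
\STATE Compute $y^k,x_B^k,x_A^k,z^{k+1}$ by \eqref{itos}.
\end{algorithmic}
\end{algorithm}

The test costs two norms per iteration and no operator evaluation. It is invariant under translation and scaling of the iterates.

\begin{theorem}\label{main}
Suppose that \eqref{inc} has a solution, and assume
\[
0<\gamma<2\beta,\qquad 0<\lambda<2-\frac\gamma{2\beta},\qquad b_i>4,\qquad\sum_i\frac1{b_i}<\infty .
\]
Put $K=\prod_i b_i/(b_i-4)<\infty$, and let $\nu$ be as in Lemma \ref{avg}. For any choice of optional restarts, the sequences of Algorithm \ref{alg} have the following properties.

\noindent\emph{(i)} For every $z^*\in\Fix T$,
\[
\sup_k\|z^k-z^*\|\le K\|z^0-z^*\|,\qquad\sum_{k=0}^\infty\|x_A^k-x_B^k\|^2\le\frac{K^2}{\nu}\|z^0-z^*\|^2 .
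\]

\noindent\emph{(ii)} $y^k-z^k\to0$, and $\{z^k\}$ converges weakly to some $z^*\in\Fix T$.

\noindent\emph{(iii)} $\{x_A^k\}$ and $\{x_B^k\}$ converge weakly to $x^*=J_{\gamma B}z^*\in\zer(A+B+C)$, and $Cx_B^k\to Cx^*$.

\noindent\emph{(iv)} The convergence in \emph{(iii)} is strong if $A$ or $B$ is uniformly monotone on bounded subsets of its domain, or if $C$ is demiregular at $x^*$.
\end{theorem}

\begin{proof}
(i) Put $r^k=y^k-Ty^k=x_B^k-x_A^k$ and $\varphi_k=\|z^k-z^*\|^2$. The recursion for $\delta_{k+1}$ in line 2 remains true after an alarm. Lemma \ref{avg}, \eqref{id} and induction give
\begin{equation}\label{drift}
\varphi_{k+1}-\varphi_k\le\delta_{k+1}-\nu\|r^k\|^2 .
\end{equation}
Let $k_0=0$, let $k_i$ be the time of the $i$th alarm, and put $k_i=\infty$ if there is no such alarm. By line 3,
\begin{equation}\label{budget}
\sum_{l=k_i}^k\delta_{l+1}\le\frac2{b_i-2}\|z^k-z^{k_i}\|^2\qquad(k_i\le k<k_{i+1}).
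\end{equation}
Put $K_i=b_i/(b_i-4)$, $R_0=\|z^0-z^*\|$ and $R_{i+1}=K_iR_i$. Note that
\[
\frac{2}{b_i-2}=\frac{K_i-1}{K_i+1}.
\]
Suppose that $k_i\le k<k_{i+1}$, $\|z^{k_i}-z^*\|\le R_i$ and $\|z^k-z^*\|\le R_{i+1}$. Then \eqref{budget} yields
\[
\sum_{l=k_i}^k\delta_{l+1}\le\frac{K_i-1}{K_i+1}(K_i+1)^2R_i^2=R_{i+1}^2-R_i^2 ,
\]
and \eqref{drift} gives $\varphi_{k+1}\le R_{i+1}^2$. By induction on $k$, these bounds hold throughout. Hence $\|z^k-z^*\|\le KR_0$ and $\sum_k\delta_k\le(K^2-1)R_0^2$. Summing \eqref{drift} completes the proof of (i).

(ii) By \eqref{drift} and the summability of $\{\delta_k\}$, the sequence $\{\|z^k-z^*\|\}$ converges for each $z^*\in\Fix T$. Moreover, $\|y^k-z^k\|^2=\alpha_k^2d_k\le\delta_{k+1}\to0$ and $r^k\to0$. By demiclosedness, all weak cluster points of $\{z^k\}$ lie in $\Fix T$. Opial's lemma gives (ii).

(iii) Define
\[
u^k=y^k-x_B^k\in\gamma Bx_B^k,\qquad v^k=r^k-u^k-\gamma Cx_B^k\in\gamma Ax_A^k .
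\]
These sequences are bounded. Define $u^*,v^*$ in the same way from the weak limit $z^*$. Then
\begin{multline}\label{three}
\langle v^k-v^*,x_A^k-x^*\rangle+\langle u^k-u^*,x_B^k-x^*\rangle+\gamma\langle Cx_B^k-Cx^*,x_B^k-x^*\rangle\\
=\langle r^k,x_B^k-x^*-v^k+v^*\rangle\to0 .
\end{multline}
The three terms on the left are nonnegative, so each tends to zero. Cocoercivity gives $Cx_B^k\to Cx^*$.

The operator $(x,u)\mapsto(\gamma Ax+u+\gamma Cx^*)\times((\gamma B)^{-1}u-x)$ is maximally monotone on $H\times H$. Its value at $(x_A^k,u^k)$ contains $(r^k+\gamma Cx^*-\gamma Cx_B^k,\,r^k)$, which tends strongly to zero. If $\bar x$ is a weak cluster point of $\{x_B^k\}$, then $(\bar x,z^*-\bar x)$ is a weak cluster point of $\{(x_A^k,u^k)\}$, and hence a zero of this operator. Thus $z^*-\bar x\in\gamma B\bar x$, that is, $\bar x=x^*$.

(iv) Use the first or second term of \eqref{three}, or use (iii) and demiregularity. Then use $r^k\to0$.
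\end{proof}

\begin{remark}
The choice $b_i=(i+3)^2$ gives $K=6$. Parts \emph{(i)} and \emph{(ii)} use only the fact that $T$ is averaged, so they hold for any averaged operator with a fixed point.
\end{remark}

We now turn to the convex problem
\begin{equation}\label{cvx}
\min_{x\in H}F(x)=f(x)+g(x)+h(x),
\end{equation}
where $f,g\in\Gamma_0(H)$ and $h$ is convex and $L$-smooth on $H$, with $L=1/\beta$. We take $A=\partial f$, $B=\partial g$, $C=\nabla h$ and $\lambda=1$. We assume that $\zer(A+B+C)\neq\emptyset$ and write $F^*=\min F$. The following property replaces the basic inequality of FISTA.

\begin{definition}
A function $\Psi:U\to\mathbb R$ is a merit function for $T$ on $U\subset H$ if
\begin{equation}\label{merit}
\Psi(y)-\Psi(y')\le\|y-Ty'\|^2-\|Ty-Ty'\|^2\qquad(y,y'\in U).
\end{equation}
\end{definition}

The functions in the next lemma are related to the envelopes in \cite{PSB,LY}. Acceleration with a quadratic proximable term is studied in \cite{PSB}, and an accelerated backward-forward method is given in \cite{WP}.

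\begin{lemma}\label{meritlem}
Suppose that $g$ or $f$ is $L'$-smooth on $H$, where $L'\ge0$ and $\gamma(L+4L')\le1$. Let $x(y)$ be the point $x_A$ computed from $y$ in the first case, and the point $x_B$ in the second. Then $T$ has a merit function $\Psi$ on $H$ with
\[
\Psi(y)\ge2\gamma F(x(y)),\qquad\Psi=2\gamma F^*\ \textrm{ on }\Fix T .
\]
If the smoothness holds only near $\prox_{\gamma g}z^*$, for some $z^*\in\Fix T$, then the same is true on a neighborhood of $z^*$.
\end{lemma}

\begin{proof}
Multiplying $f,g,h$ by $\gamma$, we may assume that $\gamma=1$. Given $y$, put
\[
u=y-x_B\in\partial g(x_B),\quad c=\nabla h(x_B),\quad r=x_B-x_A,\quad v=r-u-c\in\partial f(x_A).
\]
Then $Ty=x_A+u=x_B-v-c$. Primes denote the quantities computed from $y'$. With $\Psi=2\Phi$, inequality \eqref{merit} reads
\begin{equation}\label{merit2}
\Phi(y)-\Phi(y')\le\langle r,Ty-Ty'\rangle+\tfrac12\|r\|^2 .
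\end{equation}

If $g$ is smooth, define
\[
\Phi(y)=f(x_A)+h(x_A)+g(x_B)-\langle u,r\rangle+L'\|r\|^2 .
\]
Convexity and Lemma \ref{smooth} give
\begin{align*}
f(x_A)-f(x_A')&\le\langle v,x_A-x_A'\rangle,\\
h(x_A)-h(x_A')&\le\langle c,x_A-x_A'\rangle+\tfrac L2\|r\|^2,\\
g(x_B)-g(x_B')&\le\langle u,x_B-x_B'\rangle-\tfrac1{2L'}\|u-u'\|^2 .
\end{align*}
Put $e=u'-u$, so that $x_A-x_A'=Ty-Ty'+e$. Adding the inequalities yields
\begin{multline}\label{sum}
\Phi(y)-\Phi(y')\le\langle r,Ty-Ty'\rangle+\langle e,r+r'\rangle-\tfrac1{2L'}\|e\|^2\\
+(\tfrac L2+L')\|r\|^2-L'\|r'\|^2 .
\end{multline}

If $f$ is smooth, define
\[
\Phi(y)=g(x_B)+h(x_B)+f(x_A)+\langle v,r\rangle+L'\|r\|^2 .
\]
In this case we add
\begin{align*}
g(x_B)-g(x_B')&\le\langle u,x_B-x_B'\rangle,\\
h(x_B)-h(x_B')&\le\langle c,x_B-x_B'\rangle-\tfrac1{2L}\|c-c'\|^2,\\
f(x_A)-f(x_A')&\le\langle v,x_A-x_A'\rangle-\tfrac1{2L'}\|v-v'\|^2 .
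\end{align*}
Put $e=v-v'$, so that $x_B-x_B'=Ty-Ty'+e+c-c'$. Since $\langle r,c-c'\rangle-\frac1{2L}\|c-c'\|^2\le\frac L2\|r\|^2$, we again obtain \eqref{sum}.

In both cases,
\[
\langle e,r+r'\rangle-\tfrac1{2L'}\|e\|^2\le\tfrac{L'}2\|r+r'\|^2\le L'\|r\|^2+L'\|r'\|^2 .
\]
(If $L'=0$, then $e=0$.) Thus \eqref{merit2} follows from $L+4L'\le1$. The descent lemma gives $\Phi(y)\ge F(x(y))$. At a fixed point, $r=0$ and $\Phi=F^*$. The local statement follows from Lemma \ref{smooth}, because $x_A$ and $x_B$ depend continuously on $y$.
\end{proof}

The next lemma is the a posteriori inequality behind the safeguard.

\begin{lemma}\label{key}
Let $b>2$, $\lambda=1$ and $n\ge1$. Let $\alpha_l=\bar\alpha_{j(l)}$ for $0\le l\le n$, where $\bar\alpha$ is given by \eqref{CD}, $j(0)=0$ and $j(l+1)\in\{0,j(l)+1\}$. Let $\delta_1=0$ and $\delta_{l+1}=\alpha_l\delta_l+\alpha_l(1+\alpha_l)d_l$. If $T$ has a merit function on a set containing $y^0,\dots,y^{n-1}$, then
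\[
\sum_{l=0}^n\delta_{l+1}\le\frac2{b-2}\|z^n-z^0\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: weights.} Define $w_{n+1}=1$ and $w_l=1+\alpha_lw_{l+1}$ for $l=n,\dots,1$. Put
\[
\Omega_l=w_1+\dots+w_l,\qquad s_l=(w_l-1)(1+\alpha_l)d_l .
\]
Summing $w_{l+1}\delta_{l+1}=(w_l-1)\delta_l+s_l$ gives $\sum_{l=0}^n\delta_{l+1}=\sum_{l=1}^ns_l$. We claim that, for $1\le l\le n$,
\begin{equation}\label{weights}
(1-\alpha_l^2)\Omega_l-w_l\ge\frac b2(w_l-1)(1+\alpha_l),\qquad\Omega_{l-1}\ge b(w_l-1).
\end{equation}
If $\alpha_l=0$, then $w_l=1$ and both inequalities are clear. Otherwise let $j=j(l)\ge2$, and put
\[
t_m=1+\frac{m-1}b,\qquad\Theta_j=t_1+\dots+t_j=\frac{j(j+2b-1)}{2b}.
\]
We have $t_m=1+\bar\alpha_mt_{m+1}$ for $m\ge1$. Backward induction from $n+1$, or from the next restart, gives $w_l\le t_j$. Therefore
\[
\Omega_{l-1}\ge j-1=b(t_j-1)\ge b(w_l-1).
\]
Let $\omega=w_l/t_j\le1$. A second backward induction gives $w_{l-j+m}\ge\omega t_m$ for $m=j,\dots,1$. Hence $\Omega_l\ge\omega\Theta_j$, and also $w_l-1\le\omega(t_j-1)$. It is thus enough to show that
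\[
Q_j:=(1-\bar\alpha_j^2)\Theta_j-t_j-\frac b2(t_j-1)(1+\bar\alpha_j)\ge0 .
\]
A direct computation gives
\[
\frac{2b\,Q_j}{1+\bar\alpha_j}=1+(b+1)\Big[\frac{(b-1)j}{j+b}-\frac{j+b-1}{2j+b-1}\Big].
\]
The right-hand side vanishes at $j=1$ and increases with $j$. This proves \eqref{weights}.

\emph{Step 2: comparison with the last iterate.} Put $\varphi_l=\|z^l-z^n\|^2$ and $W_l=\Psi(y^{l-1})-\Psi(y^{n-1})$. Use \eqref{merit} with $y=y^l$ and $y'=y^{n-1}$, together with \eqref{id}. For $0\le l<n$ we get
\[
W_{l+1}+\varphi_{l+1}-\varphi_l-\alpha_l(\varphi_l-\varphi_{l-1})\le\alpha_l(1+\alpha_l)d_l .
\]
Multiply by $w_{l+1}$ and sum. Since $\alpha_0=0$, $\varphi_n=0$ and $\varphi_{n-1}=d_n$, the result is
\begin{equation}\label{upper}
\sum_{l=1}^nw_lW_l\le\|z^n-z^0\|^2+(w_n-1)d_n+\sum_{l=1}^{n-1}s_l .
\end{equation}

\emph{Step 3: comparison of consecutive iterates.} Inequality \eqref{merit} with $y=y^l$ and $y'=y^{l-1}$ gives
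\begin{equation}\label{energy}
W_{l+1}+d_{l+1}\le W_l+\alpha_l^2d_l .
\end{equation}
As $W_n=0$, it follows that $W_l\ge d_n-d_l+\sum_{m=l}^{n-1}(1-\alpha_m^2)d_m$. By \eqref{weights},
\begin{align*}
\sum_{l=1}^nw_lW_l&\ge\Omega_{n-1}d_n+\sum_{l=1}^{n-1}\big[(1-\alpha_l^2)\Omega_l-w_l\big]d_l\\
&\ge b(w_n-1)d_n+\frac b2\sum_{l=1}^{n-1}s_l .
\end{align*}
Combine this with \eqref{upper} and note that $(b-1)(w_n-1)d_n\ge(\frac b2-1)s_n$. We obtain $(\frac b2-1)\sum_{l=1}^ns_l\le\|z^n-z^0\|^2$.
\end{proof}

\begin{theorem}\label{rates}
Apply Algorithm \ref{alg} to \eqref{cvx} with $\lambda=1$, $\gamma(L+4L')\le1$, and $\{b_i\}$ as in Theorem \ref{main}. Put $x^k=x_A^k$ if the smooth function below is $g$, and $x^k=x_B^k$ if it is $f$.

\noindent\emph{(i)} If $g$ or $f$ is $L'$-smooth on $H$, then no alarm occurs, whatever the optional restarts.

\noindent\emph{(ii)} If, in addition, there are no optional restarts, then $\alpha_k$ equals \eqref{CD} with $b=b_0$, and for every $z^*\in\Fix T$,
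\[
F(x^k)-F^*\le\frac{b^2\|z^0-z^*\|^2}{2\gamma(k+b)^2}.
\]
Moreover,
\begin{equation}\label{littleo}
F(x^k)-F^*=o(1/k^2),\qquad\|x_A^k-x_B^k\|=o(1/k).
\end{equation}

\noindent\emph{(iii)} Suppose that there are no optional restarts and that $z^k\to z^*$ strongly, as is automatic in finite dimensions. If $g$ or $f$ is $L'$-smooth merely near $\prox_{\gamma g}z^*$, then only finitely many alarms occur and \eqref{littleo} holds.
\end{theorem}

\begin{proof}
(i) This follows from Lemmas \ref{meritlem} and \ref{key}.

(ii) We follow \cite{BT,CD,AP16}. Put $t_k=1+(k-1)/b$ and
\[
W_k=\Psi(y^{k-1})-\Psi(z^*)\ge2\gamma\big(F(x^{k-1})-F^*\big)\ge0 .
\]
Let $\hat z^0=z^0$ and $\hat z^k=z^{k-1}+t_k(z^k-z^{k-1})$. Apply \eqref{merit} at $y=y^k$, once with $y'=y^{k-1}$ and once with $y'=z^*$. Add the results with weights $t_{k+1}(t_{k+1}-1)$ and $t_{k+1}$. The right-hand side of \eqref{merit} is affine in $Ty'$, so
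\begin{equation}\label{lyap}
t_{k+1}^2W_{k+1}+\|\hat z^{k+1}-z^*\|^2\le t_{k+1}(t_{k+1}-1)W_k+\|\hat z^k-z^*\|^2 .
\end{equation}
For $k=0$ the term containing $W_k$ is absent. Since $t_k^2-t_{k+1}(t_{k+1}-1)\ge(1-2/b)t_k$, we obtain
\[
t_{k+1}^2W_{k+1}\le\|z^0-z^*\|^2,\qquad\sum_kt_kW_k<\infty .
\]
The first inequality is the stated bound.

Let $E_k=W_k+d_k$. Inequality \eqref{energy} also holds for the present $W_k$. It shows that $E_k$ is nonincreasing and that
\[
t_{k+1}^2E_{k+1}\le t_k^2E_k+(t_{k+1}^2-t_k^2)W_k-(2t_k-1)d_k .
\]
As $t_{k+1}^2-t_k^2=O(t_k)$, we get $\sum t_kd_k<\infty$. Thus $\sum kE_k<\infty$, and monotonicity gives $k^2E_k\to0$. Since $\|x_A^k-x_B^k\|\le\sqrt{d_{k+1}}+\sqrt{d_k}$, this proves \eqref{littleo}.

(iii) By Theorem \ref{main}, $y^k\to z^*$. Hence $y^k$ eventually stays in a neighborhood on which $T$ has a merit function. If an alarm occurs after that time, Lemma \ref{key} shows that it is the last one. Count the iterations from the last alarm, or from $0$ if there is none. Then \eqref{energy} and \eqref{lyap} hold for all large indices, and the proof of \eqref{littleo} applies.
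\end{proof}

\begin{remark}
By \emph{(i)}, the safeguard also preserves the guarantees of restarted methods. For example, let $g=0$ and $F-F^*\ge\frac\mu2\operatorname{dist}^2(\cdot,\arg\min F)$. If we restart every $N\ge b\sqrt{2/(\gamma\mu)}$ iterations, then by \emph{(ii)} each period at least halves $F-F^*$. The same algorithm still converges on every solvable inclusion \eqref{inc}.
\end{remark}

\section{Sharpness of the threshold}

In this section $H$ is infinite-dimensional and $A=B=0$. Then \eqref{itos} becomes
\begin{equation}\label{simple}
y^k=z^k+\alpha_k(z^k-z^{k-1}),\qquad z^{k+1}=y^k-\xi^k,
\end{equation}
with $\xi^k=\lambda\gamma Cy^k$. Fix an integer $k_*\ge5$. We call a sequence $\{\alpha_k\}\subset[0,1]$ \emph{admissible} if $\alpha_k\ge1-5/k$ for all $k\ge k_*$.

The construction below uses a smoothed maximum of affine functions with orthogonal slopes, a standard tool for oracle lower bounds \cite{GN}. Here the same data must also fit a second operator, one that has a zero.

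\begin{proposition}\label{construction}
For every $\sigma>0$ there is a sequence $\{\xi^k\}\subset H$ with the following property. For every admissible $\{\alpha_k\}$, the points given by \eqref{simple} with $z^0=z^{-1}=0$ satisfy:

\noindent\emph{(i)} for every $N$, there is a convex $(1/\sigma)$-smooth function $h_N$ that has a minimizer and satisfies $\nabla h_N(y^k)=\xi^k$ for all $k\le N$;

\noindent\emph{(ii)} there is a $\sigma$-cocoercive operator $D:H\to H$ that has a zero and satisfies $Dy^k=\xi^k$ for all $k$;

\noindent\emph{(iii)} $\|z^k\|\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: the sequence.} Let $J$ be a large integer, depending only on $\sigma$ and $k_*$, with $J^2\ge k_*$. Let $\{e_j\}_{j\ge J}$ be orthonormal. Divide the nonnegative integers into the blocks
\[
I_J=\{0,\dots,(J+1)^2-1\},\qquad I_j=\{j^2,\dots,(j+1)^2-1\}\quad(j>J).
\]
For $k\in I_j$ put $\xi^k=-\varepsilon_je_j$, where $\varepsilon_j>0$ is given by
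\[
\varepsilon_j^2=\frac1{j^7\log j}\quad(j>J),\qquad\varepsilon_J^2=\sum_{l>J}\varepsilon_l^2(2l+1)(l+1+\sigma).
\]
Write $\pi(s,q)=\alpha_{s+1}\cdots\alpha_q$, with $\pi(s,s)=1$. Solving \eqref{simple} gives
\[
y^k=\sum_j\varepsilon_jG_j(k)e_j,\qquad G_j(k)=\sum_{s\in I_j,\ s<k}\ \sum_{q=s}^k\pi(s,q).
\]
Each $G_j$ is nondecreasing, and $G_j(k)=0$ for $k\le\min I_j$. Put $P_j=G_j(\max I_j)$.

For $q\ge s\ge j^2$, admissibility gives
\[
\pi(s,q)\ge\prod_{l=s+1}^q\frac{l-5}l\ge\Big(\frac{j^2-4}q\Big)^5 .
\]
Therefore, for $j\ge J$,
\begin{equation}\label{after}
G_j(q)-G_j(q-1)\ge(2j+1)\Big(\frac{j^2-4}q\Big)^5\qquad\big(q\ge(j+1)^2\big).
\end{equation}
On the other hand $\pi\le1$. So, for $l>J$ and $0\le m\le2l$,
\begin{equation}\label{during}
G_l(l^2+m)+\sigma\le\frac{m(m+3)}2+\sigma\le(m+1)(l+1+\sigma).
\end{equation}

\emph{Step 2: the main inequality.} We claim that, for $J\le j<i$ and $k\in I_i$,
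\begin{equation}\label{claim}
\varepsilon_j^2\big(G_j(k)-P_j-\sigma\big)\ge\sum_{j<l<i}\varepsilon_l^2(P_l+\sigma)+\varepsilon_i^2\big(G_i(k)+\sigma\big).
\end{equation}
For $j=J$, the right-hand side is at most $\varepsilon_J^2$ by \eqref{during}. By \eqref{after}, $G_J(k)-P_J\ge\sigma+1$ when $J$ is large. This settles the case $j=J$.

Now let $j>J$ and $n=(j+1)^2$. All asymptotic estimates below are for $j\to\infty$, with constants depending only on $\sigma$. For $q\in I_l$ with $l>j$,
\[
\varepsilon_l^2(l+1+\sigma)\le\frac{2\kappa_j}{q^3\log q},\qquad\kappa_j=1+O(1/j).
\]
Put also
\[
\mu_j=\varepsilon_j^2(2j+1)(j^2-4)^5=\big(1+O(1/j)\big)\frac{2j^4}{\log j}.
\]
By \eqref{after} and \eqref{during}, it suffices to prove that
\[
\Sigma(k):=\sum_{q=n}^k\Big(\frac{\mu_j}{q^5}-\frac{2\kappa_j}{q^3\log q}\Big)\ge\sigma\varepsilon_j^2\qquad(k\ge n).
\]
The summand has the sign of $\mu_j-2\kappa_jq^2/\log q$, which decreases with $q$. Hence $\Sigma(k)\ge\min\{\Sigma(n),\Sigma(\infty)\}$. First,
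\[
\Sigma(n)=\frac{1+o(1)}{j^6\log j}.
\]
Next, comparison with integrals and one integration by parts give
\begin{align*}
\sum_{q\ge n}\frac{\mu_j}{q^5}&=\frac{1+O(1/j)}{2j^4\log j},\\
\sum_{q\ge n}\frac{2\kappa_j}{q^3\log q}&=\frac{1+O(1/j)}{2j^4\log j}\Big(1-\frac{1+o(1)}{4\log j}\Big).
\end{align*}
Thus $\Sigma(\infty)=(1+o(1))/(8j^4\log^2j)$. For large $J$, both $\Sigma(n)$ and $\Sigma(\infty)$ exceed $\sigma/(j^7\log j)$ for all $j>J$. This proves \eqref{claim}.

\emph{Step 3: proof of (i).} Define $c_J=0$ and $c_{j+1}=c_j-\varepsilon_j^2(P_j+\sigma)$. Given $N$, choose $M$ with $N\in I_M$ and put
\[
\phi(x)=\max\Big\{c_{M+1},\ \max_{J\le j\le M}\big(c_j-\varepsilon_j\langle e_j,x\rangle\big)\Big\}.
\]
This convex function attains its minimum $c_{M+1}$. Its Moreau envelope
\[
h_N(y)=\min_x\Big\{\phi(x)+\frac1{2\sigma}\|x-y\|^2\Big\}
\]
is convex and $(1/\sigma)$-smooth, and it has the same minimizers. Moreover, $\nabla h_N(y)=\xi$ if and only if $\xi\in\partial\phi(y-\sigma\xi)$.

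Let $k\le N$ and $k\in I_i$. At the point $y^k-\sigma\xi^k$, the $i$th affine function has the value
\[
c_i-\varepsilon_i^2\big(G_i(k)+\sigma\big)\ge c_{i+1}.
\]
For $j\ne i$, the $j$th affine function has the value $c_j-\varepsilon_j^2G_j(k)$. If $j>i$, this equals $c_j\le c_{i+1}$, and the constant piece is also at most $c_{i+1}$. If $j<i$, it does not exceed the $i$th value, by \eqref{claim}. So the $i$th piece is active, and $\nabla h_N(y^k)=\xi^k$.

\emph{Step 4: proof of (ii).} By (i) and the Baillon--Haddad theorem,
\[
\langle\xi^k-\xi^l,y^k-y^l\rangle\ge\sigma\|\xi^k-\xi^l\|^2\qquad\textrm{for all }k,l .
\]
By \eqref{during}, $P_j=O(j^2)$. Hence $x^*=\sum_j\varepsilon_j(P_j+\sigma)e_j$ belongs to $H$. For $k\in I_i$,
\[
\langle\xi^k,y^k-x^*\rangle=\varepsilon_i^2\big(P_i+\sigma-G_i(k)\big)\ge\sigma\|\xi^k\|^2 .
\]
These inequalities show that the map $y^k\mapsto y^k-2\sigma\xi^k$, $x^*\mapsto x^*$ is well defined and nonexpansive. Let $V$ be an extension given by Lemma \ref{KV}. Then $D=(I-V)/(2\sigma)$ has the required properties.

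\emph{Step 5: proof of (iii).} Summing \eqref{after} gives $G_j(k)\ge cj^3$ for $k\ge2(j+1)^2$, with a constant $c>0$ independent of $j$. Therefore
\[
\liminf_{k\to\infty}\|y^k\|^2\ge c^2\sum_{j>J}\frac1{j\log j}=\infty .
\]
Since $\xi^k\to0$, also $\|z^k\|\to\infty$.
\end{proof}

\begin{theorem}\label{negative}
Let $H$ be infinite-dimensional and let $\beta,\gamma,\lambda>0$. Consider an on-line rule that produces an admissible sequence whenever $A=B=0$ and $C=\nabla h$, where $h$ is convex, $(1/\beta)$-smooth and has a minimizer. Then there is a $\beta$-cocoercive operator $C$ with a zero on which this rule, with $A=B=0$ and $z^0=0$, gives $\|z^k\|\to\infty$.
\end{theorem}

\begin{proof}
Take $\sigma=\beta/(\lambda\gamma)$ in Proposition \ref{construction}. Run the rule, answering its query at $y^k$ with $\xi^k/(\lambda\gamma)$. We show by induction that the resulting sequence $\{\alpha_k\}$ is admissible.

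Suppose that $\alpha_0,\dots,\alpha_{k-1}$ satisfy the required bounds. Extend them by ones to an admissible sequence. This does not affect $y^0,\dots,y^{k-1}$. By part (i) of the proposition, the answers given so far are those of a convex $(1/\beta)$-smooth function with a minimizer. The rule makes the same choice of $\alpha_k$ as it would on that function, so $\alpha_k$ satisfies the bounds too.

By part (ii), the whole run is the run of the rule on $C=D/(\lambda\gamma)$. This operator is $\beta$-cocoercive and has a zero. Part (iii) completes the proof.
\end{proof}

\begin{theorem}\label{iff}
Let $H$ be infinite-dimensional, $0<\gamma\le\beta$, $\lambda=1$ and $b>0$. The following are equivalent.

\noindent\emph{(i)} There is an on-line rule for \eqref{itos} with both of the following properties.

\emph{(a)} It gives $\alpha_k=\max\{k-1,0\}/(k+b)$ for all $k$, on every solvable problem with $A=\partial f$, $B=0$ and $C=\nabla h$, where $f\in\Gamma_0(H)$ and $h$ is convex and $(1/\beta)$-smooth.

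\emph{(b)} It makes $\{z^k\}$ converge weakly to a fixed point of $T$ on every solvable problem \eqref{inc}.

\noindent\emph{(ii)} $b>4$.
\end{theorem}

\begin{proof}
If $b>4$, use Algorithm \ref{alg} with $b_i=b(i+1)^2$ and no optional restarts. Theorem \ref{rates} with $g=0$ gives (a), and Theorem \ref{main} gives (b). If $b\le4$, then $(k-1)/(k+b)\ge1-5/k$. Theorem \ref{negative} then shows that (a) excludes (b).
\end{proof}

\begin{remark}
The parameters of FISTA satisfy $k(1-\alpha_k)\to3$, so Theorem \ref{negative} covers them. A smaller fixed step size or relaxation does not help, since $\gamma$ and $\lambda$ are arbitrary in that theorem. Storing the whole trajectory and testing it for consistency with a convex function does not help either.
\end{remark}

\section{Application to constrained image inpainting}

The model considered in \cite{CTY} is
\begin{equation}\label{inpaint}
\min_{x\in\mathbb R^{m\times n},\ x_{ij}\ge0}\ \frac12\|P_\Omega(x)-P_\Omega(u)\|_F^2+\mu\|x\|_* .
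\end{equation}
Here $u$ is the observed image, $P_\Omega$ keeps the known pixels, $\|\cdot\|_*$ is the nuclear norm, and $\mu>0$. As in that paper, let $h$ be the quadratic term, $g=\mu\|\cdot\|_*$, and $f$ the indicator function of the nonnegative matrices. Then $L=1$, and both $f$ and $g$ are nonsmooth.

\begin{theorem}
Apply Algorithm \ref{alg} to \eqref{inpaint} with $0<\gamma\le1$, $\lambda=1$, $b_i=(i+3)^2$ and no optional restarts. Then $\{x_A^k\}$ and $\{x_B^k\}$ converge to a minimizer $x^*$, and
\[
\min_{0\le l\le k}\|x_A^l-x_B^l\|_F^2\le\frac{72\operatorname{dist}^2(z^0,\Fix T)}{k+1}.
\]
If all entries of $x^*$ are positive, then only finitely many alarms occur, $x_B^k$ is eventually feasible, and $F(x_B^k)-F^*=o(1/k^2)$.
\end{theorem}

\begin{proof}
The objective is coercive and $g,h$ are finite, so $\zer(\partial f+\partial g+\nabla h)\neq\emptyset$. Theorem \ref{main} applies with $K=6$ and $\nu\ge1/2$. If all entries of $x^*$ are positive, then $f$ vanishes near $x^*$, and Theorem \ref{rates}(iii) applies with $L'=0$.
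\end{proof}

The algorithm does not need to know whether the constraint will be active.

\section{Conclusions and future works}

In an infinite-dimensional Hilbert space, the parameters $(k-1)/(k+b)$ can be safeguarded for all three-operator monotone inclusions, with no change on composite convex problems, exactly when $b>4$. Above this threshold a single scalar test suffices. The resulting algorithm has the rate $o(1/k^2)$ for sums of three convex functions when one proximable term is smooth and the step size is small enough. In finite dimensions, smoothness near the limit is sufficient.

For a general inclusion we prove only the $O(1/\sqrt k)$ bound on the best residual, and we claim no acceleration there. Two questions remain open. The counterexample uses infinitely many orthogonal directions, so the threshold may be lower in a fixed finite dimension. Also, Theorem \ref{negative} concerns rules that keep $\alpha_k\ge1-5/k$ on convex problems. It does not determine the best constant in an $O(1/k^2)$ bound among all on-line rules that converge on every inclusion.

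\end{document}
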